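\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\transpose}{^{\mathsf{T}}}

\title{\Large A Tight Integrality Gap for Asymmetric Traveling Salesman Walks\\ with Many Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We round a Held-Karp solution to a closed spanning walk while controlling $k$ arbitrary nonnegative cost functions, assuming that no single arc exceeds a budget.
We construct an example on which every walk loses a factor $\Omega(\log k)$, and we prove a matching upper bound.
With $n^2$ cost functions, the factor $O(\log n)$ achieved by the randomized rounding of Goemans, Harvey, Jain and Singh is therefore best possible.
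The same example shows that every negatively correlated sample must be scaled up by $\Omega(\log n)$ in order to be strongly connected.
\end{abstract}

\section{Introduction}

Let $D=(V,A)$ be a directed multigraph on $n\ge2$ vertices.
A multiset of arcs is \emph{Eulerian} if in-degree equals out-degree at every vertex.
It is a \emph{tour} if it is also connected and spans $V$, so that it forms a closed walk through all vertices.
The asymmetric traveling salesman problem (ATSP) asks for a cheapest tour.
We consider $k\ge2$ cost functions $c_1,\dots,c_k:A\to[0,1]$ at once, and we call $\max_i c_i(F)$ the \emph{load} of a multiset of arcs $F$.

Write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S\subseteq V$, and write $x(F)=\sum_{a\in F}x_a$.
A \emph{Held-Karp solution} is a vector $x\ge0$ with
\begin{align*}
x(\delta^+(v)) &~=~ x(\delta^-(v)) &&\forall\, v\in V,\\
x(\delta^+(S)) &~\ge~ 1 &&\forall\, \emptyset\ne S\subsetneq V.
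\end{align*}
An \emph{instance} consists of $D$, the cost functions, and a Held-Karp solution with $c_i\transpose x\le1$ for all $i$.
Thus each budget is scaled to $1$ and, as usual, arcs that exceed a budget on their own have been deleted.
The \emph{integrality gap} $\Gamma(n,k)$ is the supremum, over instances with at most $n$ vertices, of the minimum load of a tour.

Goemans, Harvey, Jain and Singh \cite{GHJS} round $x$ by sampling arcs independently from $Kx$, where $K=\Theta(\log n)$, and doubling some of the sampled arcs.
They show that a smaller order of $K$ leaves an independent sample disconnected.
For one cost function their ratio has since been improved to $O(\log n/\log\log n)$ by negatively correlated sampling \cite{AGMOS}, and to a constant by other methods \cite{STV,TV,Vygen}.
Their rounding, however, never looks at the costs, so it gives load $O(\log n)$ for polynomially many cost functions simultaneously.
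We ask whether this guarantee can be improved too.

In undirected graphs it can: doubling a negatively correlated spanning tree gives load $O(\log k/\log\log k)$ \cite{CVZ}.
The best earlier lower bound on $\Gamma$ that we know of is of that same order.
It comes from a cycle with parallel arcs, where one arc must be chosen from each bundle.
That special case has an $O(\log k/\log\log k)$-approximation, and no $O(\log^{1-\epsilon}k)$-approximation unless NP has quasi-polynomial algorithms \cite{KKZ}.
Other network design problems with many cost functions are treated in \cite{KZ,TaV}.
We show that in directed graphs the factor $\log\log k$ cannot be saved.

\begin{theorem}\label{thm:gap}
For $2\le k\le 2^{\sqrt n}$,
\[
\Gamma(n,k)~=~\Theta\!\left(\frac{\log k}{\log\big(2+\log k/\log n\big)}\right).
\]
In particular, $\Gamma(n,k)=\Theta(\log k)$ when $k\le n^2$.
For every instance, a tour of load $O(\log k)$ can be found in expected polynomial time.
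\end{theorem}

The lower bound is our main result.
For $n\le k\le2^{\sqrt n}$ it is matched by the algorithm of \cite{GHJS} itself.
The example also extends their lower bound on $K$ from independent to dependent sampling.
A sample that can be made into a tour by repeating its own arcs must be strongly connected, and this requirement alone is the obstacle.

\begin{theorem}\label{thm:dep}
Let $n=4^h+1$ with $h\ge1$.
There is a Held-Karp solution $x$ on $n$ vertices such that the following hold for every random set of arcs $H$.
\begin{enumerate}
\item[(a)] Suppose that $K\le h/4$ and $\Pr[F\subseteq H]\le\prod_{a\in F}Kx_a$ for all $F\subseteq A$.
Then $(V,H)$ is strongly connected with probability at most $2^{-\sqrt n}$.
\item[(b)] Suppose that $1\le K\le\sqrt h/100$, that $\Pr[a\in H]\le Kx_a$ for all $a$, and that $(V,H)$ is strongly connected with probability at least $1/2$.
Then some nonempty $F\subseteq A$ has $\Var|H\cap F|\ge 2^{h/(64K)}\,|F|$.
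\end{enumerate}
\end{theorem}

The product condition in (a) holds for every negatively correlated distribution with marginals at most $Kx$, so all of these need $K=\Omega(\log n)$.
By (b), pairwise negative correlation already forces $K=\Omega(\sqrt{\log n})$, and a random tour with marginals $O(x)$ has variance polynomially larger than that of an independent sample.
We do not know whether $\sqrt{\log n}$ is tight.
There is no conflict with \cite{AGMOS}, where the sample is only weakly connected.

Two limitations should be noted.
First, with one cost function our formulation is equivalent to the one with Hamiltonian cycles and the triangle inequality.
With several it is more general, and we claim no lower bound for the case where every $c_i$ is a metric and shortcuts are allowed, which is studied by Manthey \cite{Manthey}.
Second, the solution $x$ in Theorem~\ref{thm:dep} is an average of Hamiltonian cycles, whereas the example in \cite{GHJS} is an extreme point.

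\section{The Example}

The construction has two steps.
We first build a graph in which every strongly connected spanning subgraph contains the leaves of a large binary tree.
We then introduce one cost function for each possible small subtree.
There are only exponentially many binary trees of a given size, so few cost functions suffice.

\subsection{Constructing the graph}

Fix positive integers $h$ and $q$ such that $t:=qh\le 2^h$, and let $V=\{0,1,\dots,4^h\}$.
For $0\le j<h$, let $C_j$ be the Hamiltonian cycle that visits the multiples of $2^j$ in increasing order and then the other vertices in decreasing order.
Let $D$ be the arc-disjoint union of $q$ copies of each $C_j$, and let $x_a=1/t$ for every arc.
Since $x$ is an average of Hamiltonian cycles, it is a Held-Karp solution.

A \emph{dyadic interval} is an interval $[s2^j,(s+1)2^j]\subseteq[0,4^h]$, where $s,j\ge0$ are integers.
An arc $(u,v)$ is \emph{forward} if $u<v$, and we identify it with the interval $[u,v]$.
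The forward arcs are thus $q$ copies of each dyadic interval of length at most $2^{h-1}$.
Anari and Oveis Gharan \cite{AO} use an undirected path with dyadic chords for a different purpose, as an obstacle to reducing effective resistances.

\begin{claim}\label{clm:partition}
Every strongly connected spanning subgraph of $D$ contains forward arcs whose intervals partition $[0,4^h]$.
\end{claim}
\begin{proof}
For each $v<4^h$, some arc of the subgraph leaves $\{0,\dots,v\}$.
That arc is forward and contains $[v,v+1]$.
So the forward arcs of the subgraph cover $[0,4^h]$.
Two dyadic intervals are nested or have disjoint interiors, so we may take one copy of each maximal interval.
\end{proof}

\subsection{Choosing the costs}

A \emph{block} is a set of at most $t$ forward arcs whose intervals partition some dyadic interval.
For each block we introduce a cost function that is $1$ on the block and $0$ elsewhere.
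Under each of these, $x$ has cost at most $t\cdot(1/t)=1$.

\begin{claim}\label{clm:blocks}
There are at most $(16q)^t$ blocks, and every strongly connected spanning subgraph of $D$ contains a block with more than $t/2$ arcs.
\end{claim}
\begin{proof}
There are fewer than $2\cdot4^h$ dyadic intervals.
A partition of one of them into at most $t$ dyadic intervals arises by repeated halving, and so corresponds to a full binary tree with at most $2t-1$ nodes.
List the nodes in preorder and record which are leaves.
This is a prefix-free code, so there are at most $2^{2t-1}$ such trees.
Each leaf has at most $q$ parallel copies.
Since $h\le t$, the number of blocks is at most $4^h4^tq^t\le(16q)^t$.

Now take the partition given by Claim~\ref{clm:partition}.
It has at least $4^h/2^{h-1}>t$ parts.
Let $I$ be a minimal dyadic interval containing more than $t$ parts.
Each half of $I$ is a union of at most $t$ parts, and one of the halves has more than $t/2$ parts.
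These form the required block.
\end{proof}

Every tour therefore has load greater than $t/2$.
With $q=1$ we have $n=4^h+1$ vertices, fewer than $n^2$ cost functions, and load greater than $\frac14\log_2(n-1)$.

It remains to choose $h$ and $q$ for general $n$ and $k\le2^{\sqrt n}$.
A directed cycle with one arc of cost $1$ shows that $\Gamma\ge1$, so we may assume that $k$, and hence $n$, is large.
Let $\lambda=\log_2k$ and $h=\min\{\lfloor\log_4(n-1)\rfloor,\lfloor\lambda/4\rfloor\}$.
Let $q\ge1$ be the largest integer with $qh\log_2(16q)\le\lambda$, so that there are at most $k$ blocks.
If $h=\lfloor\lambda/4\rfloor$ then $q=1$ and $t=h\le2^h$.
Otherwise $t\le\lambda/4\le\sqrt n/4\le2^h$.
The maximality of $q$ gives $2t\log_2(32q)>\lambda$, and $q\le\lambda/(4h)=O(1+\lambda/\log n)$.
Hence
\[
\Gamma(n,k)~>~\frac t2~=~\Omega\!\left(\frac{\log k}{\log(2+\log k/\log n)}\right),
\]
which is the lower bound in Theorem~\ref{thm:gap}.
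Since $x$ is an average of tours, the bound remains valid if the Held-Karp constraints are replaced by the convex hull of all tours.

\subsection{Negatively correlated sampling}

We now prove Theorem~\ref{thm:dep}, taking $q=1$, so that $x_a=1/h$.
For part (a), let $p=K/h\le1/4$.
Let $\phi_j$ be the sum of $p^{|P|}$ over all partitions $P$ of a dyadic interval of length $2^j$ into dyadic intervals.
Then $\phi_0=p$ and $\phi_j=p+\phi_{j-1}^2$, so $\phi_j\le1/2$ by induction.
The interval $[0,4^h]$ consists of $2^{h+1}$ dyadic intervals of length $2^{h-1}$.
By Claim~\ref{clm:partition} and a union bound, $H$ is strongly connected with probability at most
\[
\phi_{h-1}^{\,2^{h+1}}~\le~2^{-2^{h+1}}~\le~2^{-\sqrt n}.
\]

\subsection{Sampling with small variance}

For part (b), let $\sigma$ be the maximum of $\Var|H\cap F|\,/\,|F|$ over nonempty $F$.
Say that a dyadic interval has \emph{depth} $d$ if its length is $4^h/2^d$.
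The forward arcs have depths $h+1,\dots,2h$.
Put $L=\lfloor h/(16K)\rfloor$ and $m=\lfloor2h/L\rfloor$.
Then $L\ge h/(32K)$ and $m\le64K$.
For $0\le j\le m$, call a dyadic interval $I$ of depth $jL$
\begin{itemize}
\item \emph{open}, if the forward arcs of $H$ of depth less than $(j+1)L$ cover at most half of $I$;
\item \emph{crowded}, if the forward arcs of $H$ inside $I$ with depth in $[(j+1)L,(j+2)L)$ have total length more than $|I|/8$.
\end{itemize}

We first show that crowded intervals are rare.
Let $Y$ be the total length in the second definition, divided by $|I|$.
Then $Y=\sum_{s=L}^{2L-1}2^{-s}|H\cap F_s|$, where $F_s$ consists of the at most $2^s$ forward arcs of depth $jL+s$ inside $I$.
The mean of $Y$ is at most $LK/h\le1/16$.
Its standard deviation is at most $\sum_{s\ge L}2^{-s}\sqrt{\sigma2^s}\le4\sqrt{\sigma2^{-L}}$.
By Chebyshev's inequality,
\begin{equation}\label{eq:crowded}
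\Pr[\,I\text{ is crowded}\,]~\le~2^{12-L}\sigma.
\end{equation}

Next, suppose that $j<m$ and that $I$ is open and not crowded.
Consider its subintervals of depth $(j+1)L$.
At least half of them have no interior point in a forward arc of $H$ of depth less than $(j+1)L$.
At most a quarter of them are more than half covered by the arcs of the next $L$ depths.
So at least a quarter of them are open.

Let $\alpha_j$ and $\gamma_j$ be the fractions of the intervals of depth $jL$ that are open and crowded, respectively.
We have shown that $\alpha_{j+1}\ge(\alpha_j-\gamma_j)/4$.
Also $\alpha_0=1$, because no arc has depth less than $L$.
Hence
\[
\alpha_m~\ge~4^{-m}-\sum_{j<m}4^{j-m}\gamma_j .
\]
If $H$ is strongly connected then $\alpha_m=0$, by Claim~\ref{clm:partition} and because $(m+1)L>2h$.
So the sum on the right is at least $4^{-m}$ with probability at least $1/2$.
By \eqref{eq:crowded}, its expectation is at most $2^{12-L}\sigma/3$.
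It follows that
\[
\log_2\sigma~\ge~L-2m-12~\ge~\frac h{32K}-140K~\ge~\frac h{64K},
\]
where the last step uses $K^2\le h/10^4$.
This completes the proof of Theorem~\ref{thm:dep}.

\section{A Matching Algorithm}

We now show that no example is worse, up to a constant factor, by proving the upper bounds in Theorem~\ref{thm:gap}.
For $k\ge n$, the algorithm of \cite{GHJS} suffices.
In general, we run that algorithm on a graph with $k^{O(1)}$ vertices, and then connect the vertices that it misses by Svensson's method \cite{Svensson}.

\subsection{Sampling a nearly balanced graph}\label{sec:sample}

We recall the argument of \cite{GHJS} in the form that we need.
Let $y\le1$ be a Held-Karp solution on at most $M$ vertices, where $M\ge2$, and let $K=\lceil400\ln M\rceil$.
As $y$ is balanced, its cut values are those of an undirected graph.
Karger's bound \cite{Karger} then says that, for each integer $s\ge1$, at most $2M^{2s}$ nonempty proper subsets $S$ have $y(\delta^+(S))\le s$.
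Summing over all nonempty proper subsets,
\begin{equation}\label{eq:cuts}
\sum_S e^{-Ky(\delta^+(S))/27}~\le~\sum_{s\ge1}2M^{2s+2}M^{-14s}~\le~\frac1{200}.
\end{equation}
We also use the following form of Hoffman's theorem \cite[Corollary 11.2f]{Schrijver}.
If $b$ is an integer vector on the vertices with sum zero, then a multigraph $z$ has a subgraph with net outflows $b$ if and only if $z(\delta^+(S))\ge b(S)$ for all $S$.

To \emph{sample from} $y$, take $K$ copies of each arc $a$ and keep each copy independently with probability $y_a$.
Call the result $z$.
By \eqref{eq:cuts} and a Chernoff bound, with probability at least $0.99$ every $z(\delta^+(S))$ is within a factor $1\pm\frac13$ of its mean.
Then $z$ is connected and $z(\delta^-(S))\le2z(\delta^+(S))$ for all $S$.
By Hoffman's theorem, doubling some arcs of $z$ gives a tour.

Suppose that $k\ge n$.
Split arcs into parallel copies so that $x\le1$, and sample from $x$ with $M=n$.
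Each $c_i(z)$ is a sum of independent terms in $[0,1]$ with mean at most $K$, so $\Pr[c_i(z)\ge\tau]\le(eK/\tau)^\tau$ for $\tau\ge K$.
Let $r=\ln k/\ln n\ge1$ and $\tau=C\ln k/\ln(2+r)$.
For a large constant $C$ we have $\tau/(eK)\ge\sqrt{2+r}$, so this probability is at most $k^{-C/2}$.
A union bound gives a tour of load at most $2\tau$, as Theorem~\ref{thm:gap} requires.
It remains to obtain load $O(\log k)$ for arbitrary $n$.

\subsection{Reducing the number of vertices}

Svensson, Tarnawski and V\'egh \cite{STV} give a constant $\rho\ge1$ and a polynomial-time algorithm that, for any one nonnegative cost function, finds a tour costing at most $\rho$ times as much as any Held-Karp solution.
Put $\beta=6\rho$ and $N=k^2$.
The next claim is a standard use of multiplicative weights, in the spirit of \cite{CV}.

\begin{claim}\label{clm:tours}
We can find $N$ tours whose disjoint union $G$ has load at most $\beta N$.
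\end{claim}
\begin{proof}
Start with weights $p_i=1$.
In each of $N$ steps, compute a tour $T$ for the cost function $\sum_i(p_i/\|p\|_1+1/k)\,c_i$, and multiply each $p_i$ by $1+c_i(T)/(2\rho k)$.
Under this function $x$ costs at most $2$, so $T$ costs at most $2\rho$.
Hence $c_i(T)\le2\rho k$ for all $i$, and $\|p\|_1$ grows by a factor of at most $1+1/k$.
Since $1+u\ge2^u$ on $[0,1]$, at the end we have $2^{c_i(G)/(2\rho k)}\le p_i\le ke^k\le2^{3k}$.
\end{proof}

From now on we work in $G$, regarding all of its arcs as distinct and each of the $N$ tours as a closed walk.
Define
\[
c=\sum_ic_i,\qquad R=\beta k^3,\qquad M=10R,\qquad K=\lceil400\ln M\rceil=O(\log k).
\]
Then $c(G)\le R$, and the load of any multiset $F$ is at most $c(F)$.

We will use two simple facts.
First, any sequence of arcs of load at most $1$ can be cut greedily into consecutive \emph{segments} of load at most $2$, all but the last having load more than $1$.
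Second, if $X$ is a sum of independent terms in $[0,2]$ with mean at most $2\beta K$, then
\begin{equation}\label{eq:cost}
\Pr[X>4\beta K]~\le~e^{-\beta K/3}~\le~\frac1{100k}.
\end{equation}
The outcome of each random step below can be checked, and we repeat the step until it succeeds.

\begin{claim}\label{clm:split}
Given a nonempty $W_0\subseteq V$, we can find $W\supseteq W_0$ with $|W|\le|W_0|+2R$ and an $N$-arc-connected Eulerian multigraph $G_W$ on $W$.
The arcs of $G_W$ represent arc-disjoint walks in $G$, each of load at most $2$.
\end{claim}
\begin{proof}
The graph $G$ is Eulerian and $N$-arc-connected.
By Mader's theorem \cite{Mader}, any vertex of such a graph can be removed, by pairing its entering and leaving arcs and concatenating each pair, so that both properties are preserved.
We discard any loops that arise.
Do this as long as some vertex outside $W_0$ meets no arc of load more than $1$.
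Every new arc has load at most $2$.
At the end, at most $R$ arcs have load more than $1$, and every remaining vertex outside $W_0$ meets one of them.
\end{proof}

\begin{claim}\label{clm:backbone}
Given $W_0\subseteq V$ with $|W_0|\le5R$, we can find a connected Eulerian multigraph $B$ that contains $W_0$, has load at most $8\beta K$, uses each arc of $G$ at most $4K$ times, and satisfies
\begin{equation}\label{eq:missed}
\sum_{v\notin V(B)}c(\delta^+(v))~\le~1.
\end{equation}
\end{claim}
\begin{proof}
Cut the $N$ tours into at most $N+R\le2R$ segments.
Add their at most $2R$ endpoints to $W_0$ and apply Claim~\ref{clm:split}, so that $|W|\le9R$.
View each segment as an arc on $W$.
Giving weight $1/N$ to the segments and to the arcs of $G_W$ yields a Held-Karp solution on $W$, whose cost is at most $2\beta$ under each $c_i$.
Sample from it, double arcs as in Section~\ref{sec:sample}, and expand the arcs into walks to obtain $B$.

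The bound on the load follows from \eqref{eq:cost}.
An arc of $G$ lies in one segment and in at most one arc of $G_W$, so it is used at most $4K$ times.
Every vertex lies on a segment of each tour, so all of its segments are missed with probability at most $(1-1/N)^{NK}\le e^{-K}$.
By Markov's inequality, \eqref{eq:missed} fails with probability at most $Re^{-K}\le0.01$.
The total failure probability is at most $0.03$.
\end{proof}

Fix such a graph $B$ for $W_0=\emptyset$.
It plays the role of the backbone in \cite{STV}.
Let $V_0=V(B)$ and $U=V\setminus V_0$.

\subsection{Crossing the remaining components}

\begin{claim}\label{clm:cross}
Given disjoint nonempty sets $U_1,\dots,U_m\subseteq U$, we can find an Eulerian multigraph $F$, not necessarily connected, that has an arc leaving each $U_j$, has load at most $14\beta K$, and uses each arc of $G$ at most $6K$ times.
\end{claim}
\begin{proof}
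Choose $r_j\in U_j$.
In each of the $N$ tours, start at a visit to $r_j$ and follow the tour up to the first vertex outside $U_j$.
Call this walk an \emph{exit} of $U_j$.
Its arcs have their tails in $U_j$, so all exits are arc-disjoint, and each has load at most $1$ by \eqref{eq:missed}.
Form $G'$ from $G$ by replacing each exit of $U_j$ with a single arc that has the same costs and the same head, and whose tail is a new vertex $r_j'$.
The vector with all entries $1/N$ has net outflow $1$ at each $r_j'$, $-1$ at each $r_j$, and $0$ elsewhere.

Let $f$ be an extreme point of the set of vectors in $[0,1]^{A(G')}$ that have these net outflows and cost at most $\beta$ under each $c_i$.
View the fractional arcs of $f$ as an undirected graph.
Its cycle space has dimension at most $k$, since otherwise we could perturb $f$ in both directions without changing any cost.
It has no vertex of degree one, since the net outflows are integers.
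It therefore splits into at most $3k$ paths, possibly closed, whose inner vertices have degree two.
Cut these into at most $3k+R\le2R$ segments.

Consider a segment $s$.
Since the net outflows at its inner vertices are integers, we can choose a direction for $s$ and a number $\theta_s\le1/2$ such that $f$ equals $\theta_s$ on the arcs pointing along $s$ and $1-\theta_s$ on the arcs pointing against $s$.
Let $\chi_s$ be $+1$ on the former arcs and $-1$ on the latter, and let $g=f-\sum_s\theta_s\chi_s$.
Then $g\le2f$, and $g+\sum_{s\in\Sigma}\chi_s$ is a $0/1$ vector for every set $\Sigma$ of segments.

Now identify each $r_j'$ with $r_j$, which makes $f$ a circulation.
Let $W_0$ consist of the endpoints of the segments and one vertex of $V_0$.
Then $|W_0|\le5R$, and we apply Claim~\ref{clm:split}.
View each segment $s$ as an arc on $W$ carrying flow $\theta_s$, and let $b$ be the vector of net outflows of this flow.
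The net outflows of $g$ are $-b$, so $b$ is integral.

Keep each segment $s$ independently with probability $2\theta_s$, and sample from the solution $y$ that is $1/N$ on $G_W$.
Call the union $z$.
The mean of $z(\delta^+(S))$ is $\mu_S=2\theta(\delta^+(S))+Ky(\delta^+(S))$, and $z(\delta^+(S))$ is below $\mu_S/2$ with probability at most $e^{-\mu_S/8}$.
So by \eqref{eq:cuts}, with probability at least $0.99$,
\[
z(\delta^+(S))~\ge~\theta(\delta^+(S))~\ge~b(S)\qquad\forall\,S\subseteq W.
\]
Then $z$ has a subgraph with net outflows $b$.
It consists of a set $\Sigma$ of segments and some arcs of $G_W$.
Adding those arcs to $g+\sum_{s\in\Sigma}\chi_s$ and expanding into walks gives an Eulerian multigraph $F'$, which uses each arc of $G$ at most $K+1$ times.

Charge each sampled segment for the arcs that point along it.
The expected cost of $z$ under each $c_i$ is then at most $2\beta+\beta K\le2\beta K$.
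By \eqref{eq:cost}, except with probability $0.01$, the load of $F'$ is at most $2\beta+4\beta K$.

Finally let $F=F'+B'$, where $B'$ is obtained from Claim~\ref{clm:backbone} for the present $W_0$.
The bounds on load and multiplicity follow.
If $r_j\in W_0$ then $B'$ leaves $U_j$, because it also visits $V_0$.
Otherwise $r_j'$ is not an endpoint of any segment.
In that case $g+\sum_{s\in\Sigma}\chi_s$ has net outflow $1$ at $r_j'$ in $G'$, so $F'$ contains an exit of $U_j$.
\end{proof}

\subsection{Merging}

We can afford only a constant number of the graphs $F$ from Claim~\ref{clm:cross}.
The following merging procedure is Svensson's \cite{Svensson}, with a modified restart rule.
We give the analysis because we need an additional property: components of $F$ that meet $B$ are bought in just one phase.

For $v\in U$ let $\ell(v)=6K\big(c(\delta^+(v))+1/n\big)$.
By \eqref{eq:missed}, $\ell(U)\le12K$.
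Any subgraph $Q$ of $F$ with $V(Q)\subseteq U$ has $c(Q)\le\ell(V(Q))$.

An \emph{initialization} consists of a partition $V_1,\dots,V_r$ of $U$, numbers $w_1\ge\dots\ge w_r>0$, and connected Eulerian multigraphs $P_j$ containing $V_j$, such that
\[
c(P_j)\le2w_j\qquad\text{and}\qquad w_j\le2\ell(V_j).
\]
Thus $\sum_jw_j\le24K$.
We begin with the singletons $\{v\}$, each with number $\ell(v)$ and no arcs.
The \emph{index} of a subgraph is the least $j\ge0$ such that it meets $V_j$.
Set $H=B+\sum_jP_j$, and run the following phase while $H$ is disconnected.

\begin{enumerate}
\item Obtain $F$ by applying Claim~\ref{clm:cross} to the components of $H$ that do not contain $B$.
Discard each component of $F$ that lies within one component of $H$.
For $j\ge1$, let $F_j$ be the union of the remaining components of index $j$.
If $\ell(V(F_j))>3w_j$ for some $j\ge1$, \emph{restart} with a new initialization, described below.
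\item Set $X=\emptyset$.
Let $Z$ be the component of $H+F+X$ of largest index, say $j$.
If $j\ge1$ and some cycle $C$ of $G$ with $c(C)\le3w_j$ has an arc leaving $Z$, then add $C$ to $X$ with label $j$, recompute $Z$ and $j$, and repeat this test.
\item Add to $H$ the arcs of $F+X$ that lie in $Z$.
\end{enumerate}

The cycles in Step 2 are found by shortest path computations, and each one reduces the number of components of $H+F+X$.
The graph $H$ stays Eulerian, and each phase merges at least two of its components.
Each $V_j$ lies in one component of $H$, so distinct components have distinct indices.
In particular, $Z$ has index $0$ only in the last phase.

\begin{claim}
If the procedure ends without restarting, then $H$ is a tour of load $O(K)$.
\end{claim}
\begin{proof}
A cycle with label $j$ joins $V_j$ to a component of smaller index.
The label $j$ cannot occur again in that phase and, if the cycle is added to $H$, it cannot occur in a later phase.
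So the cycles added to $H$ have total $c$-cost at most $3\sum_jw_j$.

Suppose that a component of $F_{j'}$ is added in a phase whose final $Z$ has index $j\ge1$.
Then $V_{j'}\subseteq V(Z)$ and $j\le j'$.
We show that $F_{j'}$ is empty in all later phases.
A component $Q$ of a later $F_{j'}$ meets $V(Z)$, and it is not contained in $V(Z)$ because it was not discarded.
So $Q$ contains a cycle with an arc leaving $Z$.
This cycle has $c$-cost at most $\ell(V(F_{j'}))\le3w_{j'}\le3w_j$, contradicting the end of Step 2 in the earlier phase.
Hence the components of $F$ added before the last phase have total $c$-cost at most $3\sum_jw_j$.

The graphs $P_j$ contribute at most $2\sum_jw_j$.
The rest of $H$ consists of $B$ and the last $F$.
The load is therefore at most $8\cdot24K+8\beta K+14\beta K$.
\end{proof}

It remains to describe a restart.
Suppose that $Y=V(F_j)$ has $\ell(Y)>3w_j$.
Make $Y$ a new part, with number $\ell(Y)$ and graph $P_j+F_j$.
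This graph is connected, and its $c$-cost is at most $2w_j+\ell(Y)\le2\ell(Y)$.
Remove the vertices of $Y$ from the old parts.
Replace each old part that now violates $w_{j'}\le2\ell(V_{j'})$ by its singletons, and sort the parts again.
The result is an initialization.

To count restarts, consider
\[
\Psi~=~\sum_jw_j\big(2\ell(V_j)-w_j\big),
\]
which satisfies $0\le\Psi\le\sum_j\ell(V_j)^2\le(12K)^2$.
The new part contributes $\ell(Y)^2$.
The set $Y$ meets only old parts with numbers at most $w_j$, so removing it loses at most $2w_j\ell(Y)\le\frac23\ell(Y)^2$.
Breaking a part into singletons replaces a negative term by nonnegative ones.
Since $\ell(Y)\ge6K/n$, each restart increases $\Psi$ by at least $12K^2/n^2$, so there are at most $12n^2$ restarts.
We thus obtain a tour of load $O(\log k)$ in expected polynomial time, which completes the proof of Theorem~\ref{thm:gap}.

\end{document}
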